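# A Short Proof and a Sharp Constant for the Conservative Penalty in Model-Based Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based agent can guard against errors in its learned model by adding a count-based penalty to its safety cost. The main theorem of Ma, Shen, Bastani and Jayaraman (2022) states that, in a tabular constrained MDP, policies meeting the penalized constraint in the model also meet the true constraint with high probability. We give a self-contained proof of this guarantee. It consists of one finite sum evaluated in two ways and a union bound over coin tosses. We also correct the statement: a two-state example shows that its constant $1/8$ is too small in general. The smallest universally valid constant is $1$ for bounded costs and $1/4$ for nonnegative costs, and our proof attains both. For nonnegative costs and at least eight states, the same proof gives the theorem with its original constant.

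## 1 Introduction

In safe reinforcement learning (RL), an agent maximizes reward while keeping its expected cost below a threshold. An agent that plans in a learned model may underestimate this cost. The Conservative and Adaptive Penalty (CAP) framework of Ma et al. (2022) therefore charges extra for rarely observed state-action pairs. With $S$ states, $A$ actions and $n(s,a)$ observations of the pair $(s,a)$, the charge is proportional to

$$u_{\mathrm{CAP}}(s,a)=\sqrt{\frac{S}{8\,n(s,a)}\ln\frac{4SA}{\delta}}.$$

Their Theorem 4.3 asserts that, with probability $1-\delta$, policies feasible for the penalized linear program (LP) are feasible in the true environment.

The published argument has four layers. It reads an LP solution as an occupancy measure of the learned model. It compares that measure with the true one through a telescoping lemma. It converts the resulting integral probability metric (IPM) to an $\ell_1$ distance. Finally, it appeals to a concentration inequality for multinomial vectors. This raises a question: *how much of this does the guarantee need?* We show that the constraints of the LP, the Bellman equation and the tail bound for a coin are enough.

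The theorem cannot be proved verbatim, because it is false as printed. We therefore prove it for all tabular problems with the best possible constant in place of $1/8$, and we recover the printed constant in a wide range. Our contributions are:

- a two-paragraph proof of the feasibility guarantee, valid for all policies at once and relying on no cited lemma;
- a counterexample to the printed statement, and the sharp constant that repairs it;
- the corresponding guarantee for all training iterates, including adaptively collected data.

## 2 Related Work

**Penalized Models.** The closest predecessor of the CAP guarantee that we know is the reward-adjusted MDP of Petrik, Chow and Ghavamzadeh (2016). There, a penalty proportional to an $\ell_1$ error bound gives a lower bound on the true return of every policy. Laroche, Trichelair and Tachet des Combes (2019) state it with a count-based radius. Yu et al. (2020) use an IPM in place of $\ell_1$, and Ma et al. adapt their analysis to costs. For finite-horizon constrained MDPs, Liu et al. (2021) obtain zero violations from a pessimistic cost whose penalty grows linearly in $S$. Lu and Yi (2026) treat chance constraints using confidence sets for transition rows and Bellman monotonicity. The simplest earlier route to the guarantee that we know combines a simulation lemma (Kearns and Singh 2002) with the $\ell_1$ inequality of Weissman et al. (2003). Our argument gives the same failure probability without invoking either result.

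**Proof Techniques.** The individual ideas we use are classical. Pairing flow constraints with a value function is the weak duality computation for MDPs (Altman 1999), and Xie and Jiang (2020) point out that telescoping amounts to the flow equation. A union bound over subsets is the idea behind the inequality of Weissman et al.; see also Canonne (2020). Qian et al. (2020) record that only the range of the value function matters. The coin bound is due to Hoeffding (1963), and the union bound over visit counts appears in Jaksch, Ortner and Auer (2010). We claim no new probabilistic inequality. The simplification comes from applying these ideas directly to the LP, so that no trajectory or value function of the learned model, and no distance between distributions, has to be introduced.

## 3 Preliminaries

Consider a constrained MDP $(\mathcal S,\mathcal A,T,r,c,\gamma,\mu_0)$ with finite $S=|\mathcal S|$ and $A=|\mathcal A|$, discount $\gamma\in(0,1)$ and cost threshold $C$. As in the theorem of Ma et al., the cost $c$ is known and may take either sign. For $f:\mathcal S\to\mathbb R$, write $Tf(s,a)=\sum_{s'}T(s'\mid s,a)f(s')$. For functions of $(s,a)$, write $\langle\rho,g\rangle=\sum_{s,a}\rho(s,a)g(s,a)$.

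The true cost value function $V_c^\pi$ of a stationary policy $\pi$ is the solution of the Bellman equation

$$V_c^\pi(s)=\sum_a\pi(a\mid s)\,\big(c+\gamma TV_c^\pi\big)(s,a).\tag{1}$$

The policy is *feasible* if $J_c(\pi):=\sum_s\mu_0(s)V_c^\pi(s)\le C$.

Each pair $(s,a)$ has a sequence of independent draws from $T(\cdot\mid s,a)$, and the $i$-th visit to the pair reveals the $i$-th draw. The model $\hat T(\cdot\mid s,a)$ is the empirical distribution of the first $n(s,a)$ draws. Ma et al. apply a fixed-sample inequality to each pair, so we take the counts to be nonrandom until Section 4.2.

Given a penalty $u\ge0$ and a scale $\beta>0$, the conservative LP maximizes $\langle\rho,r\rangle/(1-\gamma)$ over $\rho\ge0$ subject to

$$\begin{aligned}
&\langle\rho,\;c+\gamma\beta u\rangle\le(1-\gamma)C,\\
&\sum_a\rho(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}\hat T(s\mid s',a')\rho(s',a')\quad\text{for all }s.
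\end{aligned}\tag{2}$$

We call $\pi$ *certified* if some $\rho\ge 0$ satisfying (2) has $\rho(s,a)=\pi(a\mid s)\sum_b\rho(s,b)$ for all $(s,a)$. This is what it means for a policy to be feasible for the conservative LP. An unvisited pair has an arbitrary model distribution and $u=\infty$. With the convention $0\cdot\infty=0$, this forces $\rho(s,a)=0$.

Our guarantee needs one tail bound. If $\hat p$ is the frequency of heads in $n$ independent tosses of a coin with bias $p$, then for $\varepsilon>0$,

$$\Pr(p-\hat p>\varepsilon)\le e^{-2n\varepsilon^2}.\tag{3}$$

To see this, let $X$ be one toss and $\psi(\lambda)=\ln\mathbb E\,e^{\lambda(p-X)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''\le1/4$, since $\psi''$ is the variance of an exponentially tilted coin. Hence $\psi(\lambda)\le\lambda^2/8$, and Markov's inequality bounds the probability by $e^{n(\lambda^2/8-\lambda\varepsilon)}$. Take $\lambda=4\varepsilon$.

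## 4 Feasibility under a Conservative Penalty

We first state the guarantee for one learned model and then extend it to a whole training run.

### 4.1 Cost Penalty

The only hypothesis on the MDP is that of Ma et al., written out for their function class $\{f:\|f\|_\infty\le1\}$.

**Assumption 4.1.** The scale $\beta$ satisfies $\|V_c^\pi\|_\infty\le\beta$ for every policy $\pi$.

Set $w=1$ if $c\ge0$, and $w=2$ otherwise. In both cases $\max V_c^\pi-\min V_c^\pi\le w\beta$.

**Theorem 4.2 (Feasibility of All Certified Policies).** *Under Assumption 4.1, let $u(s,a)=\sqrt{\ell/n(s,a)}$ with $\ell>0$. The probability that some certified policy is infeasible is at most*

$$SA\,(2^S-2)\,e^{-2\ell/w^2}.\tag{4}$$

*For $\delta\in(0,1]$, this probability is at most $\delta$ in each of the following cases:*

- *(a) $\ell=\frac{w^2}{4}\,S\ln\frac{4SA}{\delta}$, with no further condition;*
- *(b) $u=u_{\mathrm{CAP}}$, $c\ge0$ and $S\ge8$;*
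- *(c) $u=u_{\mathrm{CAP}}$ and $(4SA/\delta)^{S/(4w^2)-1}\ge2^{S-2}$.*

Part (a) is the statement of Ma et al. with $1/8$ replaced by $1$, or by $1/4$ for nonnegative costs. Parts (b) and (c) keep their penalty unchanged.

Appendix A contains the proof. In outline, multiplying the flow constraint by the true value function $V$ shows that the penalty only has to cover $TV-\hat TV$. The function $V$ is an integral of indicators of its level sets, and landing in a given set is a coin toss.

### 4.2 Adaptive Data Collection

During training, the LP is solved repeatedly, and the counts may depend on earlier observations. Both features only lengthen the union bound.

**Corollary 4.3 (Feasibility throughout Training).** *Under Assumption 4.1, suppose that for each pair, all positive counts used in training lie in a nonrandom set of at most $M$ integers. Choose the penalty by any case of Theorem 4.2, with $\delta/M$ in place of $\delta$. Then, with probability at least $1-\delta$, every policy certified at any point of training is feasible.*

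For $K$ episodes with nonrandom counts, take $M=K$. This gives Corollary 4.4 of Ma et al., with the same qualification about the constant as above. For arbitrary adaptive collection of at most $N$ transitions, take $M=N$.

## 5 Counterexamples

The change of constant in Theorem 4.2(a) raises two questions:

- **(Q1)** Can the guarantee actually fail with $u_{\mathrm{CAP}}$?
- **(Q2)** Would any universal constant below $w^2/4$ suffice?

### 5.1 Environment

Fix $w\in\{1,2\}$. Take states $0,\dots,S-1$, one action, $\gamma=1/2$ and initial state $1$. State $1$ moves to $0$ or stays at $1$ with equal probability, and all other states are absorbing. Set

$$c(1)=\tfrac12+\tfrac w4,\qquad c(s)=\tfrac{1-w}{2}\quad(s\ne1).$$

These costs are nonnegative when $w=1$. Equation (1) gives $V_c(1)=1$ and $V_c(s)=1-w$ elsewhere. So $\beta=1$ satisfies Assumption 4.1, and the only policy has true cost $1$.

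Suppose all counts are positive, and let $q=\hat T(0\mid1)$. The absorbing states are estimated exactly. The flow constraints give $\rho(1)=1/(1+q)$, $\rho(0)=q/(1+q)$ and $\rho=0$ elsewhere. The policy is therefore certified exactly when

$$1+\frac{u(1)+q\,u(0)-w\,(q-\frac12)}{1+q}\le C.\tag{5}$$

### 5.2 Results

Take $S=2$, $C=0.99$, $n(0)=10^4$ and $u=u_{\mathrm{CAP}}$. The policy is infeasible. The event $q=1$ has probability $2^{-n(1)}$, and on this event (5) reads $u(1)+u(0)\le w/2-0.02$. Both rows below satisfy that inequality.

| Costs | $\delta$ | $n(1)$ | $u(1)$ | $u(0)$ | Failure probability |
|---|---|---|---|---|---|
| Signed ($w=2$) | $10^{-2}$ | $2$ | $<0.915$ | $<0.013$ | $\ge1/4$ |
| Nonnegative ($w=1$) | $10^{-5}$ | $16$ | $<0.461$ | $<0.019$ | $\ge2^{-16}>1.5\cdot10^{-5}$ |

This answers Q1: the printed theorem fails even for a single fixed policy and nonrandom counts.

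Two steps in the published proof account for the failure. First, the IPM of $\{f:\|f\|_\infty\le1\}$ is taken to be half the $\ell_1$ distance, whereas it equals the $\ell_1$ distance. Second, even for half the distance, the multinomial bound does not give the constant $1/8$ when $S$ is small.

**Proposition 5.1 (Sharpness of the Constant).** *Let $w\in\{1,2\}$, $S\ge2$ and $0<\eta<w^2/(2S)$. For every sufficiently small $\delta$, there are nonrandom counts and a threshold $C$ for which, in the environment above, the penalty $\sqrt{\eta S\ln(4SA/\delta)/n(s,a)}$ certifies an infeasible policy with probability greater than $\delta$.*

Taking $S=2$ answers Q2: no universal constant below $w^2/4$ is valid. Taking $\eta=1/8$ and comparing with Theorem 4.2 gives the following picture for $u_{\mathrm{CAP}}$.

| Costs | Can fail | Holds for all small enough $\delta$ | Holds for all $\delta$ |
|---|---|---|---|
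| Nonnegative | $S=2,3$ | $S\ge5$ | $S\ge8$ |
| Signed | $2\le S\le15$ | $S\ge17$ | not claimed |

We do not decide the printed constant in the remaining cases. Theorem 4.2(a) covers all of them with the corrected constant.

## 6 Conclusion

The tabular feasibility guarantee for CAP follows from the flow constraint, the Bellman equation and a union bound over coin tosses. This argument attains the best universal constant, recovers the printed one for nonnegative costs on eight or more states, and extends to adaptive data. The coin bound is intrinsic to the problem, since in our example certification is decided by a single binomial count.

## Appendix A: Proofs

Each result is recalled briefly before its proof.

**Theorem 4.2 (Feasibility of All Certified Policies).** *Under Assumption 4.1 with $u=\sqrt{\ell/n}$, the probability that some certified policy is infeasible is at most $SA(2^S-2)e^{-2\ell/w^2}$. In cases (a)–(c), this probability is at most $\delta$.*

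*Proof.* For a visited pair $(s,a)$ and a nonempty proper subset $B\subset\mathcal S$, call the triple $(s,a,B)$ *bad* if

$$T(B\mid s,a)-\hat T(B\mid s,a)>u(s,a)/w.$$

By (3), each of the at most $SA(2^S-2)$ triples is bad with probability at most $e^{-2\ell/w^2}$. Suppose that none is bad.

Let $\rho$ certify $\pi$, and put $V=V_c^\pi$. Evaluate $\sum_{s,a}\rho(s,a)V(s)$ once by the flow constraint in (2) and once by the Bellman equation (1):

$$(1-\gamma)J_c(\pi)+\gamma\langle\rho,\hat TV\rangle=\langle\rho,\;c+\gamma TV\rangle.$$

Since $V=\min V+\int_{\min V}^{\max V}\mathbf 1\{V>t\}\,dt$, every visited pair satisfies

$$(TV-\hat TV)(s,a)=\int_{\min V}^{\max V}(T-\hat T)\big(\{V>t\}\mid s,a\big)\,dt\;\le\;w\beta\cdot\frac{u(s,a)}{w}.$$

As $\rho$ vanishes on unvisited pairs, the two displays give

$$(1-\gamma)J_c(\pi)\le\langle\rho,\;c+\gamma\beta u\rangle\le(1-\gamma)C.$$

This proves (4).

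*The constants.* Put $x=\delta/(4SA)\le1/4$.

(a) If $S=1$, then (4) is zero. If $S\ge2$, it is at most $SA(4x)^{S/2}\le4SAx=\delta$.

(b) Here $e^{-2\ell/w^2}=x^{S/4}$. If $A\ge2$, then $x\le1/64$, and (4) is at most

$$SA(16x)^{S/4}\le SA(16x)^2=64x\delta\le\delta.$$

If $A=1$, there is only one policy, so $V$ is nonrandom. The argument then uses only its at most $S-1$ nonempty proper level sets, and the failure probability is at most $S^2x^2=\delta^2/16\le\delta$.

(c) Here (4) is at most $SA\,2^Sx^{S/(4w^2)}=\delta\,2^{S-2}x^{S/(4w^2)-1}\le\delta$. ∎

**Corollary 4.3 (Feasibility throughout Training).** *If each pair has at most $M$ possible positive counts, replacing $\delta$ by $\delta/M$ in Theorem 4.2 makes all policies certified during training feasible with probability at least $1-\delta$.*

*Proof.* Define bad triples as above for each possible count $m$ of the pair, using its first $m$ draws and the penalty $\sqrt{\ell/m}$. Each $m$ is nonrandom, so (3) gives the same bound $e^{-2\ell/w^2}$. The union bound has at most $M$ times as many terms, and so totals at most $M\cdot\delta/M=\delta$. Outside this union, the deterministic part of the preceding proof applies to every model built during training. ∎

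**Proposition 5.1 (Sharpness of the Constant).** *If $S\ge2$ and $0<\eta<w^2/(2S)$, then for all sufficiently small $\delta$, the penalty with constant $\eta$ fails with probability greater than $\delta$ in the environment of Section 5.1, for suitable nonrandom counts and threshold.*

*Proof.* Here $A=1$. Put $\ell=\eta S\ln(4S/\delta)$ and $z=2\sqrt\ell/w$. Give state $1$ the count $n$ and every other state the count $n^2$. The left side of (5) is below $1$ whenever

$$2\sqrt n\,\big(q-\tfrac12\big)>z\,\big(1+n^{-1/2}\big).$$

The variable $nq$ is binomial with parameters $n$ and $1/2$. By the central limit theorem, the probability of this event tends to the standard normal tail $Q(z)$ as $n\to\infty$.

Since $\ln Q(z)\sim-z^2/2$ as $z\to\infty$, we have $Q(z)=\delta^{\,2\eta S/w^2+o(1)}$ as $\delta\to0$. Because $2\eta S/w^2<1$, this exceeds $\delta$ for all small $\delta$. Fix such a $\delta$, and then fix $n$ so large that the event has probability greater than $\delta$.

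The left side of (5) takes finitely many values. Choose a nonrandom $C<1$ that is at least as large as each of those values below $1$. On the event above the policy is certified, although its true cost is $1>C$. ∎
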